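# Analogy-Preserving Functions on Continuous Domains: A Short Proof via Midpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical regression predicts an unknown value by solving analogical equations between known values and averaging the solutions. For analogies based on generalized means, Cunha, Lepage, Couceiro and Bouraoui showed that a continuous function is always predicted correctly exactly when it is affine up to power transformations. The long part of their proof passes from correct averages to the preservation of every single analogy. We show that this part can be skipped. One prediction, from a sample of two or three collinear points, gives Jensen's midpoint equation, and the formula follows in a few lines. The proof is self-contained and makes no use of continuity, so the characterization holds for all functions.

## 1 Introduction

An analogical proportion $a:b::c:d$ states that $a$ relates to $b$ as $c$ relates to $d$. Analogical inference transfers such proportions from items to their labels, so that three known labels determine a fourth. The labeling functions on which it never errs are called *analogy-preserving* (AP).

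In the Boolean setting, the AP functions are the affine ones (Couceiro et al. 2017). Cunha et al. (2025, Theorem 12) obtained the counterpart for regression over the nonnegative reals. With analogies in powers $p_1,\dots,p_n$ on the attributes and in power $q$ on the labels, the continuous AP functions are those of the form

$$
f(\mathbf x)=\Big(\sum_{j=1}^n\alpha_jx_j^{p_j}+\beta\Big)^{1/q},\qquad \alpha_1,\dots,\alpha_n,\beta\ge 0. \tag{1}
$$

Two obstacles separate this result from a textbook functional equation. First, the inference rule averages several predictions, so individual errors might cancel. Secondly, it discards the equations that have no nonnegative solution, so some analogies might never be tested.

In this paper, we avoid both obstacles by considering only two points and their midpoint. Up to rearrangement, these points satisfy a single nontrivial analogy, so its error has nothing to cancel against. Moreover, any of the three points can come first in that analogy, and putting a small label first makes the equation solvable.

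Section 2 discusses earlier work, and Section 3 gives the definitions. The whole proof is in Section 4. Section 5 shows that the result survives two natural changes of convention.

## 2 Background and Related Work

### 2.1 Numerical Analogies and Functional Equations

Lepage and Couceiro (2024) define a numerical analogy by requiring $(a,d)$ and $(b,c)$ to have the same generalized mean, and they reduce such analogies to arithmetic ones by taking powers. Murena and Hartmann (2026) extend this common-midpoint definition to Riemannian manifolds. Other numerical models are reviewed by Prade and Richard (2026).

The functional equations that arise are classical. Subtracting a constant turns Jensen's equation into Cauchy's equation $h(x+y)=h(x)+h(y)$; see Aczél (1966). Darboux (1880) showed that a sign condition can replace continuity in proving that an additive function is linear. We use both ideas and write out the short arguments.

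### 2.2 The Existing Proof and Its Drawbacks

The only earlier proof of (1) that we know is that of Cunha et al. (2025). It has three stages.

1. Their Proposition 9 shows that a continuous AP function preserves every analogy. It lists the triples that predict the fourth point from the first three. It then excludes unsolvable equations by an intermediate value argument along a segment, which, as written, also invokes continuous differentiability.
2. Their Lemma 11 changes variables to reach arithmetic analogies.
3. They subtract the value at the origin and apply Cauchy's theorem on continuous additive functions.

We keep their change of variables and their subtraction. Our contribution is Lemma 4, which replaces the first stage. Their Proposition 9 then becomes a consequence of (1).

## 3 Analogy-Preserving Functions

The definitions in this section are those of Cunha et al. (2025).

### 3.1 Parameterized Analogical Proportions

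Let $\mathbb R_+=[0,\infty)$. For $a,b,c,d,p\in\mathbb R_+$, the analogy $a:b::^pc:d$ holds when the generalized means in power $p$ of $(a,d)$ and $(b,c)$ agree, that is, when

$$
a^p+d^p=b^p+c^p\quad(p>0),\qquad\qquad ad=bc\quad(p=0).
$$

Analogies in powers $\mathbf p=(p_1,\dots,p_n)$ between vectors are defined componentwise. For $\mathbf p=\mathbf 1=(1,\dots,1)$, we get the *arithmetic* analogy $\mathbf a+\mathbf d=\mathbf b+\mathbf c$.

Throughout, $\mathbf p\in\mathbb R_+^n$, and $q>0$, as (1) requires. We set $x^0=1$.

### 3.2 Analogical Roots and Values

**Definition 1.** Let $f:\mathbb R_+^n\to\mathbb R_+$. A triple $(\mathbf a,\mathbf b,\mathbf c)$ is *solvable* if $f(\mathbf a)^q\le f(\mathbf b)^q+f(\mathbf c)^q$. It then *predicts* the value $\big(f(\mathbf b)^q+f(\mathbf c)^q-f(\mathbf a)^q\big)^{1/q}$. For a finite sample $S\subseteq\mathbb R_+^n$, the *analogical root* $R_S(f,\mathbf x)$ is the set of solvable triples $(\mathbf a,\mathbf b,\mathbf c)\in S^3$ with $\mathbf a:\mathbf b::^{\mathbf p}\mathbf c:\mathbf x$.

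**Definition 2.** If $R=R_S(f,\mathbf x)$ is nonempty, the *analogical value* $\overline{\mathbf x}_{S,f}$ is the generalized mean in power $q$ of the predictions:

$$
(\overline{\mathbf x}_{S,f})^q=\frac1{|R|}\sum_{(\mathbf a,\mathbf b,\mathbf c)\in R}\big(f(\mathbf b)^q+f(\mathbf c)^q-f(\mathbf a)^q\big). \tag{2}
$$

We write $f\in AP_{(\mathbf p;q)}$ if $\overline{\mathbf x}_{S,f}=f(\mathbf x)$ for every $S$ and every $\mathbf x\in\mathbb R_+^n$ whose root is nonempty.

**Remark 3.** Both obstacles already occur for $n=p_1=q=1$, $S=\{0,1,2\}$ and $x=3$. Suppose that $f$ takes the values $0,3,3,5$ at $0,1,2,3$. The root consists of $(0,1,2)$, $(0,2,1)$ and $(1,2,2)$, which predict $6$, $6$ and $3$. Their average is correct although each prediction is wrong. Thus triples with a repeated entry matter, a case that the enumeration in the earlier proof leaves out. If instead $f(0)>f(1)+f(2)$, this sample does not test the analogy $0:1::2:3$ at all.

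## 4 Explicit Description of AP Functions

We need one auxiliary result, which says that arithmetic AP functions preserve midpoints.

**Lemma 4.** *Let $g\in AP_{(\mathbf 1;1)}$, let $\mathbf u,\mathbf v\in\mathbb R_+^n$, and put $\mathbf w=(\mathbf u+\mathbf v)/2$. Then*

$$
g(\mathbf u)+g(\mathbf v)=2g(\mathbf w).
$$

*Proof.* We may assume that $\mathbf u\ne\mathbf v$. Give $\mathbf u,\mathbf w,\mathbf v$ the affine coordinates $-1,0,1$ on their line. Four points of this line are in analogy exactly when their coordinates satisfy $a+x=b+c$.

*Case $g(\mathbf u)\le g(\mathbf w)$.* Predict $\mathbf v$ from $S=\{\mathbf u,\mathbf w\}$. The only solution of $a+1=b+c$ in $\{-1,0\}$ is $(-1,0,0)$, and the corresponding triple $(\mathbf u,\mathbf w,\mathbf w)$ is solvable. Hence $g(\mathbf v)=2g(\mathbf w)-g(\mathbf u)$.

*Case $g(\mathbf w)<g(\mathbf u)$.* Predict $\mathbf w$ from $S=\{\mathbf u,\mathbf w,\mathbf v\}$. Consider the solutions of $a=b+c$ in $\{-1,0,1\}$. Those of the form $(a,0,a)$ or $(a,a,0)$ predict $g(\mathbf w)$. The only others correspond to $(\mathbf w,\mathbf u,\mathbf v)$ and $(\mathbf w,\mathbf v,\mathbf u)$, which are solvable and both predict $g(\mathbf u)+g(\mathbf v)-g(\mathbf w)$. Since the average of all predictions is $g(\mathbf w)$, this number is $g(\mathbf w)$ too. ∎

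We can now prove the characterization. Restricted to continuous functions, $1\Leftrightarrow2$ below is Theorem 12 of Cunha et al. (2025), and $1\Leftrightarrow3$ is their Proposition 9.

**Theorem 5.** *For an arbitrary function $f:\mathbb R_+^n\to\mathbb R_+$, the three conditions below are equivalent.*

1. *$f\in AP_{(\mathbf p;q)}$.*
2. *$f(\mathbf x)=\big(\sum_{j=1}^n\alpha_jx_j^{p_j}+\beta\big)^{1/q}$ for some $\alpha_1,\dots,\alpha_n,\beta\in\mathbb R_+$.*
3. *$\mathbf a:\mathbf b::^{\mathbf p}\mathbf c:\mathbf d$ implies $f(\mathbf a):f(\mathbf b)::^qf(\mathbf c):f(\mathbf d)$.*

*Proof.* $(2\Rightarrow3)$ The analogy gives $a_j^{p_j}+d_j^{p_j}=b_j^{p_j}+c_j^{p_j}$ for each $j$, trivially so if $p_j=0$. Multiply by $\alpha_j$, sum over $j$, and add $2\beta$.

$(3\Rightarrow1)$ Every summand in (2) equals $f(\mathbf x)^q$.

$(1\Rightarrow2)$ Suppose first that every $p_j$ is positive, and define $g:\mathbb R_+^n\to\mathbb R_+$ by

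$$
g(x_1^{p_1},\dots,x_n^{p_n})=f(\mathbf x)^q.
$$

This bijective change of variables turns Definitions 1 and 2 for $f$ into the same definitions for $g$ with all powers equal to $1$. Thus $g\in AP_{(\mathbf 1;1)}$, and two applications of Lemma 4 give

$$
g(\mathbf x+\mathbf y)+g(\mathbf 0)=2g\Big(\frac{\mathbf x+\mathbf y}{2}\Big)=g(\mathbf x)+g(\mathbf y).
$$

So $h=g-\beta$ is additive, where $\beta=g(\mathbf 0)\ge0$.

For every integer $k\ge1$ we have $kh(\mathbf x)=h(k\mathbf x)\ge-\beta$, which forces $h\ge0$. Being additive and nonnegative, $h$ is nondecreasing in each coordinate. Put $\alpha_j=h(\mathbf e_j)\ge0$, where $\mathbf e_j$ is the $j$-th unit vector. Rounding the coordinates of $k\mathbf x$ down and up gives

$$
\sum_{j}\alpha_j\lfloor kx_j\rfloor\ \le\ kh(\mathbf x)\ \le\ \sum_{j}\alpha_j\lceil kx_j\rceil .
$$

Dividing by $k$ and letting $k\to\infty$, we get $g(\mathbf x)=\sum_j\alpha_jx_j+\beta$, which is condition 2.

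If some powers vanish, let $\mathbf x'$ be $\mathbf x$ with the corresponding coordinates set to $0$. Then $\mathbf x':\mathbf x'::^{\mathbf p}\mathbf x':\mathbf x$, so the sample $\{\mathbf x'\}$ gives $f(\mathbf x)=f(\mathbf x')$. If no coordinate remains, $f$ is constant. Otherwise, $f(\mathbf x')$ is an AP function of the remaining coordinates, and the previous case applies. ∎

## 5 The Definitions Revisited

The proof above is complete, and this section only concerns variants of the definitions.

Definition 2 covers points of the sample itself, and the second case of Lemma 4 uses such a point. In the Boolean setting, errors are counted only outside the sample. Adopting that convention here leads to the same class of functions.

**Proposition 6.** *Theorem 5 still holds if Definition 2 requires $\overline{\mathbf x}_{S,f}=f(\mathbf x)$ only for $\mathbf x\notin S$.*

The proof uses two more points of the segment and is given in the Appendix.

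**Remark 7.** One may prefer to allow geometric analogies ($p_j=0$) only between positive numbers, in order to exclude $0:0::0:1$; see Prade and Richard (2026). For continuous $f$, Theorem 5 is unaffected, and only the last paragraph of its proof changes.

Indeed, let $f$ be AP, let $p_j=0$, and fix a point $\mathbf x$ with positive coordinates. Both functions

$$
t\mapsto f(x_1,\dots,x_je^{\pm t},\dots,x_n)^q,\qquad t\in\mathbb R_+,
$$

belong to $AP_{(1;1)}$, so both are nondecreasing by the case of positive powers. As $\mathbf x$ is arbitrary, $f$ is independent of $x_j$ on the open orthant, and hence everywhere by continuity. Now set the coordinates of power zero to $1$ and apply the case of positive powers to the others.

## 6 Conclusion

We have derived the description of analogy-preserving functions from one midpoint identity, which takes a single prediction to establish. The sample is chosen so that the relevant equation is solvable and no errors can cancel. This removes the analysis of general quadruples and the intermediate value argument. Since labels are nonnegative, the continuity hypothesis can be dropped as well.

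The proof of Lemma 4 works on any convex domain, whereas the final step uses the whole orthant. Bounded domains and integer grids, such as those of pixel intensities, are natural settings in which to apply it next.

## Appendix

### Proof of Proposition 6

Only the second case of Lemma 4 needs a prediction inside the sample, so it suffices to prove that lemma again. Its first case works whenever $g(\mathbf u)\le2g(\mathbf w)$, and otherwise $2g(\mathbf w)<g(\mathbf u)$. Hence any two points and their midpoint satisfy

$$
2g(\mathbf w)\le g(\mathbf u)+g(\mathbf v). \tag{3}
$$

For the reverse inequality, let $\mathbf u\neq\mathbf v$ and give $\mathbf u,\mathbf w,\mathbf v$ the affine coordinates $-2,0,2$. Write $y_t$ for the value of $g$ at coordinate $t$. Among the sums of unordered pairs from $T=\{-2,-1,1,2\}$, with repetition allowed, the only coincidence is $-2+2=-1+1$.

Choose $s\in T$ with $y_s$ minimal, and predict the point $-s$ from the other three points $s,r,-r$ of $T$. The only triples in analogy with $-s$ are $(s,r,-r)$ and $(s,-r,r)$. Both are solvable by the choice of $s$, so $y_{-2}+y_2=y_{-1}+y_1$. Applying (3) to each half of the segment gives

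$$
2(y_{-2}+y_2)=2y_{-1}+2y_1\le y_{-2}+2y_0+y_2,
$$

that is, $g(\mathbf u)+g(\mathbf v)\le2g(\mathbf w)$. ∎
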